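# THE DISTRIBUTION OF A SURPLUS RESOURCE IN TWO-LEVEL PLANNING

Claude

*Autonomous unpublished manuscript*

The two-level procedure of Kornai and Lipták hands out a resource in full even when the optimal program does not exhaust it. This paper asks who receives the surplus. Suppose that the central constraints have nonnegative coefficients, the optimal program is unique, the resource is shared by $n\ge2$ sectors which all need some of it, and ties are broken by a fixed priority. Then none of its quotas converges: the surplus passes from sector to sector for ever.

The limiting motion has an explicit distribution. In logarithmic time, the shares $w_1,\dots,w_n$ have a density proportional to $1/(w_1\cdots w_n)$ on the set of optimal allocations. With two users, the discrete iteration obeys this law from every start. With more users, it does so to any given accuracy between phases $N$ and $N^{1+\beta}$, for small $\beta$ and large $N$, unless the shares in phase $N$ lie in a set of polynomially small measure.

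When the resource is the only one allocated centrally, the law is proved for the whole iteration, for every $n$ and almost every initial plan and initial price vector, in two cases. The first keeps the original mixing coefficient $1/N$ and requires Lipschitz marginal yields which vanish linearly at saturation. The second allows linear programming sectors and requires a coefficient $\theta/N$ with $\theta\le1/2$. In both cases every optimal allocation is a limit point. An example shows that this conclusion can fail for linear programming sectors with the coefficient $1/N$.

## INTRODUCTION

IN TWO-LEVEL planning [10], a centre divides resources among sectors, and the sectors reply with shadow prices. The exchange is a fictitious play in the sense of Brown [6]. When the data are nonnegative, the centre provisionally awards each resource to the sector with the highest average price, and mixes this award into its previous plan. By the theorem of Robinson [12], the yield tends to the optimum.

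Research on fictitious play has followed two main lines. One concerns the speed at which the value is approached, from the estimate of Shapiro [15] to the recent slow examples of Abernethy, Lazarsfeld and Wibisono [1]. The other concerns the shape of the trajectories. Van Strien and Sparrow [17] found chaotic motion in continuous time, and van Strien [16] described the Hamiltonian character of the zero-sum case. Closest to the present subject, Moon [11] has shown that zero-sum fictitious play need not converge to a point when optimal strategies are not unique.

In an ordinary matrix game, non-uniqueness disappears under a small change of the payoffs. In two-level planning it does not. If a resource is left over at the optimum, every division which covers the needs of its users is optimal, and the same is true for neighbouring data. (A different structural degeneracy of planning by quotas was noted by Freeland and Moore [8].) It is therefore natural to ask which of these divisions the procedure selects.

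It selects none. The sector with the highest average price keeps receiving the resource after it has ceased to want it. The other quotas dwindle until one of them binds. That sector then bids the resource away, and the process begins again. The main object of this paper is to go beyond non-convergence and find the limit set and the limiting distribution of this motion.

The idealized motion is a variant of the switched arrival system of Chase, Serrano and Ramadge [7], in which one tap fills several draining tanks. Their system, whose invariant measure for any number of tanks was studied by Schürmann and Hoffmann [13], has inflow equal to outflow. Here the inflow is greater, so the map becomes piecewise projective. Its invariant density is a reciprocal product of linear forms, a type familiar from multidimensional continued fractions [14].

The chief difficulty is that the actual iteration is discrete. Its rounding errors are magnified, and they can hold it on an exceptional orbit. The difficulty is overcome by using the order of the steps. Because the centre and the sectors move alternately, the iteration preserves volume, as alternating gradient methods do [3]. We show that, in the cases stated above, the differences between cumulative prices contract almost exactly as fast as the cumulative quotas expand. The plans arising from different starts therefore cannot crowd into a small set.

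The first part of the paper treats a general linear model. Section 1.1 proves non-convergence, Section 1.2 finds the distribution of the idealized motion, and Section 1.3 applies it to the iteration. The second part treats the allocation of a single resource, for which the complete limit law is proved in Section 2.2 and interpreted in Section 2.3.

## 1. THE GENERAL MODEL

### 1.1. *The iteration and the passing of the surplus*

A prime denotes transposition, $e_j$ a unit vector, and $|W|$ the sum of the components of $W$. The letters $C$ and $c$ without subscripts denote positive constants, which may change from line to line.

Let the over-all central information (OCI) problem of [10] have the form

$$\sum_iA_ix_i\le b,\qquad A_i^0x_i\le b_i^0,\qquad x_i\ge0,\qquad \sum_ic_i'x_i\to\max! \tag{1.1}$$

Throughout this part it is assumed that $A_i\ge0$, $b>0$, $b_i^0\ge0$, and that (1.1) has exactly one optimal program $x^*$, with yield $\Phi$.

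A central program $u$ divides $b$ into nonnegative quotas. A sector strategy $v$ consists of a feasible solution of each dual sector problem, and the payoff is the sum of the dual objective functions. Its minimum over $v$ is the total yield $\varphi(u)\le\Phi$ attainable under $u$. Its maximum over $u$ is at least $\Phi$ [10, Theorem 2].

Fix $0<\theta\le1$ and arbitrary initial strategies $u\langle1\rangle$, $v\langle1\rangle$. Phase $N\ge2$ has four steps.

*Step I.* The centre awards each resource entirely to the sector with the highest price for it in $v\langle N-1\rangle$. Ties go to the lowest-numbered sector.

*Step II.* The award is mixed into $u\langle N-1\rangle$ with coefficient $\theta/N$, giving $u\langle N\rangle$.

*Step III.* The sectors find optimal extreme points of their dual problems under $u\langle N\rangle$.

*Step IV.* These are mixed into $v\langle N-1\rangle$ with coefficient $\theta/N$, giving $v\langle N\rangle$.

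The coefficient of [10] corresponds to $\theta=1$. Put

$$\tau_1=1,\qquad \tau_N=\frac{\tau_{N-1}}{1-\theta/N},\qquad \eta_N=\tau_N-\tau_{N-1}=\frac{\theta\tau_N}{N}.$$

The mixed strategies are averages in which phase $N$ has *weight* $\eta_N$. The total weight $\tau_N$ lies between two positive multiples of $N^\theta$, and $1\ge\eta_2\ge\eta_3\ge\cdots$.

Now select one resource and take its available quantity as the unit. Let it be divided among sectors $1,\dots,n$, where $n\ge2$; sectors with no activity using it may be left out of the division. Let $a_j$, the *need* of sector $j$, be the amount that it uses in $x^*$. We assume

$$a_j>0\quad(j=1,\dots,n),\qquad \sigma=1-\sum_ja_j>0. \tag{1.2}$$

Let $w_N$ be the vector of quotas of this resource in $u\langle N\rangle$, and put $W_N=\tau_Nw_N$. Call the sector $i_N$ which receives the award in phase $N$ the *holder*. Then

$$W_N=W_{N-1}+\eta_Ne_{i_N}. \tag{1.3}$$

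If $i_{N+1}=j\ne i_N$, the resource is *handed over* to $j$ after phase $N$. The phases between successive hand-overs form a *turn*.

We need the estimate of Robinson [12] and Shapiro [15] with unequal weights. Their argument is repeated for completeness.

**LEMMA 1:** *Let a matrix have $r$ rows and columns altogether, with arbitrary initial row scores $p$ and column scores $q$. In a step of weight $\eta\le\bar\eta$, a row of greatest score is chosen and $\eta$ times this row is added to $q$. Then a column of least score is chosen and $\eta$ times this column is added to $p$. Over consecutive steps of total weight $T$, the quantity $H=\max p-\min q$ rises by at most $C\bar\eta^{1/r}T^{1-1/r}$, where $C$ depends only on the matrix.*

PROOF: By scaling, let $\bar\eta=1$ and let the entries lie in $[-1,1]$. For $r=2$, $H$ is constant. For $T\le1$, the rise is at most $2T$. Otherwise put $B=T^{1-1/r}$ and cut the steps into blocks of weight between $B$ and $2B$, the last possibly lighter.

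At the end of a block in which every row and column is chosen, the row scores differ from one another by at most $4B$, and so do the column scores. The increments $\Delta p,\Delta q$ since the very first step have equal averages, when rows and columns are weighted by their use. Hence $\min\Delta p\le\max\Delta q$, and the total rise of $H$ up to this moment is at most $8B$.

In any other block, delete an unused row or column. This does not increase $H$ at the beginning of the block, and lowers it by at most $2$ at the end. By induction on $r$, the rise in the block is at most $CB^{1-1/(r-1)}+2$. There are at most $2T/B$ blocks, so the rise after the last block of the first kind is $O(B)$. This completes the proof.

Apply the lemma to the matrix of payoffs between extreme strategies. The quantity $H/\tau_N$ is the difference between the upper and lower optima, so $\Phi-\varphi(u\langle N\rangle)=O(N^{-\kappa})$, where $\kappa=\theta/r$.

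The optimal sector programs under $u\langle N\rangle$ form a feasible OCI program. By Hoffman's theorem [9], the distance of a feasible program from the optimal set is at most a constant multiple of its loss of yield. Sector $j$ therefore uses $a_j+O(N^{-\kappa})$ of the resource. Its quota is at least this amount, with equality if its price in Step III is positive.

Cumulative prices never decrease, and the priority is fixed. A sector can thus take over only after reporting a positive price. Consequently

$$\begin{aligned}w_{Nj}&\ge a_j-O(N^{-\kappa})&&\text{for every }j,\\ w_{Nj}&\le a_j+O(N^{-\kappa})&&\text{at a hand-over to }j.\end{aligned} \tag{1.4}$$

The constants may depend on the start, but $\kappa$ does not. The same reasoning shows that the quotas of a fully used resource converge. For the selected resource the outcome is different.

**THEOREM 1:** *Under the assumptions of this section, for every start there is a $K$ such that, for all large $N$, the resource is handed over to each of its $n$ users between phases $N$ and $KN$. Moreover,*

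$$\liminf_N w_{Nj}=a_j,\qquad \limsup_N w_{Nj}\ge a_j+a_j\sigma/n\qquad(j=1,\dots,n).$$

PROOF: (1) While sector $j$ is not the holder, $\tau_Nw_{Nj}$ is constant. By (1.4), $\tau_N$ can grow during such a wait by a factor of at most $2/\min_k a_k$, once $N$ is large. The same bound holds for a turn, since some other sector waits throughout it. This gives the first assertion, and (1.4) then gives the lower limit.

(2) Put $\xi_j=\limsup w_{Nj}-a_j$. During a late turn of $k\ne j$, the total weight grows by a factor of at most $1+\xi_j/a_j+o(1)$. The share of $k$ begins the turn at $a_k+o(1)$, gains at most $\xi_j/a_j+o(1)$, and falls between turns. Thus $\xi_k\le\xi_j/a_j$ for every $k$. Since $\sum_k\xi_k\ge\sigma$, the theorem follows.

### 1.2. *The hand-over paths and their distribution*

We now study the motion obtained by dropping the error terms in (1.4). Let $\mathscr S$ be the simplex of shares, and put

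$$\mathscr W=\{w\in\mathscr S:w\ge a\},\qquad \mathscr F_j=\{w\in\mathscr W:w_j=a_j\}.$$

Thus $\mathscr W$ is the set of optimal divisions of the resource.

For a positive vector $W$, let $\Pi_iW$ be obtained by replacing $W_i$ with $\frac{a_i}{1-a_i}\sum_{k\ne i}W_k$. This undoes a turn of sector $i$. Write $\pi_iW=\Pi_iW/|\Pi_iW|$. Then $\pi_i$ maps $\mathscr W$ into $\mathscr F_i$.

A *path of $m$ moves* consists of indices $j_0,\dots,j_m$, with neighbours distinct, and a polygon $W^0,\dots,W^m$ such that

$$W^m/|W^m|\in\mathscr F_{j_m},\qquad W^k=\Pi_{j_k}W^{k+1}\quad(k<m). \tag{1.5}$$

Its *starting point* is $W^0/|W^0|\in\mathscr F_{j_0}$. For a Lipschitz function $f$ on $\mathscr S$, the *score* of a polygon is

$$I_f=\int f(W/|W|)\,d\log|W|.$$

Two distances between positive vectors will be used:

$$d(V,W)=\max_k\Big|\log\frac{V_k}{W_k}\Big|,\qquad \rho(V,W)=\max_k\log\frac{V_k}{W_k}-\min_k\log\frac{V_k}{W_k}.$$

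The second ignores scale, and $d\le\rho\le2d$ on $\mathscr S$. Since $\Pi_i$ is a nonnegative matrix, it increases neither distance. A move multiplies $|W|$ by at most $1/\min_k a_k$. Its score is therefore bounded, and is Lipschitz in its endpoints with respect to $d$.

Let $\lambda$ be Lebesgue measure in the coordinates $\log(w_k/w_l)$, $k\ne l$. It does not depend on $l$, and calculation of the Jacobian gives

$$d\lambda=\frac{dw_1\cdots dw_{n-1}}{w_1w_2\cdots w_n}. \tag{1.6}$$

Let $\mu$ be the restriction of $\lambda$ to $\mathscr W$, normalized to have mass one.

Similarly, let $\lambda_j$ be Lebesgue measure on $\mathscr F_j$ in the coordinates $\log(w_k/w_l)$, $k\ne j,l$, for any $l\ne j$. Explicitly,

$$d\lambda_j=\frac{1-a_j}{w_l}\prod_{k\ne j,l}\frac{dw_k}{w_k}. \tag{1.7}$$

For $n=2$ this is a unit mass. Finally put

$$\Lambda=\sum_j\lambda_j(\mathscr F_j),\qquad \bar I_f=\Lambda^{-1}\int_{\mathscr W}f\,d\lambda.$$

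Call a path of $m$ moves *$(f,\varepsilon)$-irregular* if $|I_f-m\bar I_f|>\varepsilon m$.

**THEOREM 2:** *Assume (1.2). For every Lipschitz $f$ and every $\varepsilon>0$ there are constants $C,c>0$ with the following property. If $n\ge3$ and $0<\delta<1$, the points of the section $\{w\in\mathscr S:w_j=a_j\}$ within Euclidean distance $\delta$ of the starting point of an $(f,\varepsilon)$-irregular path of $m$ moves with $j_0=j$ have $(n-2)$-dimensional measure at most*

$$C(e^{-cm}+n^m\delta). \tag{1.8}$$

*If $n=2$, there are no irregular paths for large $m$.*

PROOF: (1) Construct paths backwards by a Markov chain on the disjoint union of the faces. From $w\in\mathscr F_j$, pass to $\pi_iw\in\mathscr F_i$ with probability

$$p_i(w)=\frac{w_i}{1-a_j}\qquad(i\ne j).$$

These probabilities sum to one, and each is at least $\min_k a_k$.

On $\mathscr F_j$ the share $w_j$ is constant. Formula (1.7) with $l=i$ therefore gives

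$$p_i\,d\lambda_j=\prod_{k\ne i,j}d\log(w_k/w_j). \tag{1.9}$$

The coordinates on the right are unchanged by $\pi_i$, and on $\mathscr F_i$ they define $\lambda_i$. Hence $\pi_i$ carries $p_i\lambda_j$ one-to-one onto the restriction of $\lambda_i$ to $\pi_i\mathscr F_j$.

The latter set consists of the points of $\mathscr F_i$ at which $j$ minimizes $w_k/a_k$ over $k\ne i$. As $j$ varies, these sets cover $\mathscr F_i$ and overlap in null sets. It follows that $\Lambda^{-1}\sum_j\lambda_j$ is stationary.

(2) The moves of sector $i$ starting from $\mathscr F_i$ sweep out $\mathscr W$ exactly once. Along such a move the ratios of the other shares are constant, and

$$d\log|W|=w_i\,d\log(w_i/w_l).$$

The integral of the score of the move with respect to $\lambda_i$ is thus $\int_{\mathscr W}fw_i\,d\lambda$. Summing over $i$ shows that the stationary mean score of a move is $\bar I_f$.

(3) We show that this mean is approached uniformly from all states. The reasoning is of the usual kind for contractions with place-dependent probabilities [4].

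If $i_1,\dots,i_n$ is a permutation, the matrix $\Pi_{i_n}\cdots\Pi_{i_1}$ has column $i_1$ zero and every other column strictly positive. Indeed, the first new component involves all the other old components, and every later new component involves the first. A strictly positive matrix contracts $\rho$ by a factor less than one [5]. From any state, the next $n$ transitions follow a permutation with probability at least $(\min_k a_k)^n$.

Take $w,\tilde w$ in the same face. Apply to both the indices drawn by the chain from $w$, and let $\rho_k$ be their distance after $k$ transitions. By the preceding paragraph,

$$E\sum_{k\ge0}\rho_k\le C\rho(w,\tilde w).$$

The probability of a finite sequence of indices from $\tilde w$ is at least $\exp(-\sum\rho_k)$ times its probability from $w$. The two distributions of indices thus differ in total variation by at most $C\rho(w,\tilde w)$. If $P$ is the transition operator and $g$ is Lipschitz, the functions $P^kg$ are consequently uniformly Lipschitz.

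By the Arzelà–Ascoli theorem, every subsequence of the averages $m^{-1}\sum_{k<m}P^kg$ has a uniformly convergent subsequence. Its limit $\bar g$ is continuous and satisfies $P\bar g=\bar g$. The set on which $\bar g$ is greatest is closed and is preserved by every possible transition. It therefore contains the unique fixed point of the contraction $\pi_n\cdots\pi_1$ of $\mathscr F_n$. So does the set on which $\bar g$ is least. Hence $\bar g$ is constant, and equals the stationary mean of $g$.

(4) Take for $g$ the expected score of one backward move. By (3), there is an $m_0$ such that the expected score of $m_0$ backward moves, from any state, is within $\varepsilon m_0/4$ of $m_0\bar I_f$.

Divide a path into blocks of $m_0$ moves and subtract from each block score its conditional expectation. This gives bounded martingale differences. Azuma's inequality [2] shows that the path is $(f,\varepsilon/2)$-irregular with probability at most $Ce^{-cm}$.

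For $n=2$ the chain is deterministic, and the proof is finished. For $n\ge3$, start the chain in its stationary distribution and apply (1.9) repeatedly. The starting points of $(f,\varepsilon/2)$-irregular paths are seen to have measure at most $Ce^{-cm}$.

(5) Cut each face into a fixed finite number of small convex pieces. Since the $\Pi_i$ do not increase $d$, the pieces can be chosen so that two paths with the same indices, ending in the same piece, have scores within $\varepsilon m/2$ of each other.

The starting points belonging to one piece and one sequence of indices form a projective image of that piece, and hence a convex set. These sets have disjoint interiors within each face, and there are at most $Cn^m$ of them. By (4), those which arise from an $(f,\varepsilon)$-irregular path have total measure at most $Ce^{-cm}$. Passing to a $\delta$-neighbourhood adds at most $C\delta$ to the measure of each. This proves (1.8).

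### 1.3. *The application of the paths to the iteration*

We say that an iteration obeys the *limit law* if, for every continuous $f$ on $\mathscr S$,

$$\lim_{N\to\infty}\frac1{\log N}\sum_{t\le N}\frac{f(w_t)}t=\int f\,d\mu. \tag{1.10}$$

A path with the same starting point as the iteration may soon part company with it. We therefore compare the iteration with a path having almost the same *end* point.

**THEOREM 3:** *Fix needs satisfying (1.2), a number $0<\theta\le1$, and an exponent $\kappa>0$. Let $\beta>0$ be sufficiently small. For every Lipschitz $f$ and $\varepsilon>0$ there exist $\alpha>0$ and sets $\mathscr E_N\subset\mathscr S$ of Lebesgue measure $O(N^{-\alpha})$ with the following property. For every sequence satisfying (1.3) and (1.4), and in particular for every iteration of Section 1.1,*

$$\left|\frac1{\beta\log N}\sum_{N<t\le N^{1+\beta}}\frac{f(w_t)}t-\int f\,d\mu\right|\le\varepsilon \tag{1.11}$$

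*whenever $N$ is large and $w_N\notin\mathscr E_N$. If $n=2$, the exceptional sets may be taken empty, and every such sequence obeys the limit law.*

PROOF: (1) Subtract a constant so that $\int f\,d\mu=0$. Let $t_1<t_2<\cdots$ be the phases later than $N$ after which hand-overs occur, and let $j_1,j_2,\dots$ be the recipients. Put $j_0=i_{N+1}$ and $V^k=W_{t_k}$. By (1.3) and (1.4),

$$\Pi_{j_k}V^{k+1}=\Pi_{j_k}V^k,\qquad d(V^k,\Pi_{j_k}V^k)=O(N^{-\kappa}).$$

Also, $V^m$ is within $d$-distance $O(N^{-\kappa})$ of a vector $W^m$ whose shares lie in $\mathscr F_{j_m}$. Define a path from $W^m$ by (1.5). Backward induction gives

$$d(V^k,W^k)=O(mN^{-\kappa})\quad(1\le k\le m),\qquad d(\Pi_{j_0}W_N,W^0)=O(mN^{-\kappa}). \tag{1.12}$$

Since $\log(\tau_t/\tau_{t-1})=\theta/t+O(t^{-2})$, the score of this path is

$$I_f=\theta\sum_{N<t\le t_m}\frac{f(w_t)}t+O(1+m^2N^{-\kappa}). \tag{1.13}$$

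The same formula holds with the constant function $1$ in place of $f$.

(2) Put

$$\ell=\theta\beta\log N,\qquad R=\log(2/\min_k a_k),\qquad m_1=\ell/(2R),\qquad m_2=\lceil3\ell/\bar I_1\rceil.$$

Consider the paths of between $m_1$ and $m_2$ moves which are $(1,\bar I_1/2)$-irregular or $(f,\varepsilon\bar I_1/4)$-irregular. Let $\mathscr E_N$ consist of the positive $w\in\mathscr S$ for which $\pi_{j_0}w$ is within $N^{-3\kappa/4}$ of the starting point of such a path, $j_0$ being its first index.

For small $\beta$ we have $n^{m_2}=O(N^{\kappa/2})$. The preimage of a set under $\pi_j$ is a cone over that set with apex $e_j$. Theorem 2 therefore bounds the measure of $\mathscr E_N$ by

$$Cm_2(e^{-cm_1}+N^{-\kappa/4})=O(N^{-\alpha}).$$

For $n=2$ the set is empty when $N$ is large.

(3) Let $w_N\notin\mathscr E_N$. By (1.12), the paths constructed in (1) have neither irregularity when $m_1\le m\le m_2$.

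Let $m$ now be the number of hand-overs in the range of summation of (1.11). A turn raises $\log\tau$ by at most $R$, so $m\ge m_1$. By (1.13) for the function $1$, the first $m_2$ hand-overs require a rise of at least $3\ell/2-O(1)$, so $m<m_2$.

Formula (1.13) then bounds $\theta$ times the absolute value of the sum in (1.11) by $3\varepsilon\ell/4+O(1)$. The unfinished last turn is included in the $O(1)$. This proves (1.11).

(4) Choose a large $N_0$ and put

$$N_{k+1}=\lfloor N_k^{1+\beta}\rfloor. \tag{1.14}$$

Suppose that $w_{N_k}\notin\mathscr E_{N_k}$ for all large $k$. Adding the estimates (1.11) shows that the averages in (1.10) have upper limit at most $\varepsilon+\beta\max|f|$ in absolute value. For $n=2$ the supposition always holds. Letting $\varepsilon,\beta\to0$ and approximating continuous functions by Lipschitz functions completes the proof.

### 1.4. *Additional remarks*

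The sets $\mathscr E_N$ do not depend on the current prices or on the quotas of other resources. Suppose that, once only and after a late phase $N$, a fraction $\chi$ of each sector's unused quota is withdrawn and redistributed in uniformly random proportions. The lower optimum does not fall, and the upper optimum is unchanged. By Lemma 1, (1.4) continues to hold, with constants independent of the outcome. The probability that (1.11) fails is therefore $O(\chi^{1-n}N^{-\alpha})$, which tends to zero even for $\chi=N^{-\alpha/n}$.

Some restriction on ties is necessary. In [10] the centre may divide a resource arbitrarily among tied sectors. If all their prices are zero, it could then repeat a division in the interior of $\mathscr W$ indefinitely.

## 2. THE CONCRETE MODEL: THE ALLOCATION OF ABUNDANT MANPOWER

### 2.1. *The model and its assumptions*

Let manpower be the only resource allocated by the centre. Sector $j$ obtains the yield $\psi_j(w)$ from the share $w$. The function $\psi_j$ is concave, strictly increasing on $[0,a_j]$ and constant thereafter. The saturation points $a_j$ satisfy (1.2).

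The sector reports the right derivative $\omega_j(w)$ as its shadow price. This is positive exactly when the sector is *short*, that is, when $w<a_j$. Two cases will be considered.

**(L)** The $\psi_j$ are piecewise linear with finitely many pieces, as for linear programming sectors, and $0<\theta\le1/2$.

**(S)** The $\omega_j$ are Lipschitz, $\omega_j(w)\ge c(a_j-w)$ for $w\le a_j$, and $0<\theta\le1$.

Case (S) includes yields which are quadratic up to saturation, with the original coefficient $1/N$.

Write $\omega_N$ for the vector of prices $\omega_j(w_{Nj})$, and $Y_N$ for $\tau_N$ times the vector of mixed prices. The iteration is

$$W_N=W_{N-1}+\eta_Ne_{i_N},\qquad Y_N=Y_{N-1}+\eta_N\omega_N, \tag{2.1}$$

where $i_N$ is the first index at which $Y_{N-1}$ is greatest. A *start* is a pair $(w_1,Y_1)\in\mathscr S\times\mathbb R_+^n$.

### 2.2. *The course of the iteration*

Put $M_N=\max_jY_{Nj}$, and let

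$$L_N=\sum_j\big(\psi_j(a_j)-\psi_j(w_{Nj})\big)$$

be the loss of yield. Define

$$H_N=M_N-a'Y_1-\sum_{t=2}^N\eta_t(w_t'\omega_t+L_t)+\tau_NL_N.$$

In case (L) this is, up to an additive constant, the quantity of Lemma 1. The rows are the sectors, and a column selects one linear piece of each $\psi_j$.

Concavity gives $w_t'\omega_t+L_t\le a'\omega_t$, and hence

$$H_N\ge\sigma M_N+\tau_NL_N. \tag{2.2}$$

The increment $h_N=H_N-H_{N-1}$ is

$$h_N=M_N-M_{N-1}-\eta_Nw_N'\omega_N+\tau_{N-1}(L_N-L_{N-1}). \tag{2.3}$$

We have $\tau_{N-1}(w_N-w_{N-1})=\eta_N(e_{i_N}-w_N)$. By concavity, the last term of (2.3) is therefore at most $\eta_N(w_N'\omega_N-\omega_{N,i_N})$. Since $M_N-M_{N-1}\le\eta_N\omega_{N,i_{N+1}}$, it follows that

$$h_N\le\eta_N(\omega_{N,i_{N+1}}-\omega_{N,i_N}). \tag{2.4}$$

The right side is nonnegative by the choice of holders. It vanishes if no sector is short.

In case (S), replace $\eta_N$ by $1$ in (2.4), sum, and regroup the terms belonging to the same holder. The Lipschitz condition gives

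$$\sum_{t=s}^{s'}h_t\le\max_j\omega_{s',j}+C\sum_{t=s+1}^{s'}\frac{\eta_t}{\tau_t}. \tag{2.5}$$

Thus $H_N=O(\log N)$ in this case.

Put $\gamma=1/2$ in case (S), and $\gamma=1/r$, with $r$ as in Lemma 1, in case (L). In both cases

$$H_N=O(\tau_N^{1-\gamma}). \tag{2.6}$$

If sector $j$ is short, then $L_N\ge c(a_j-w_{Nj})$ in case (L), and $L_N\ge c(a_j-w_{Nj})^2$ in case (S). Only a short sector can take over. Hence (2.2) and (2.6) imply (1.4), with $\kappa=\theta\gamma/2$, and Theorem 3 is applicable.

It remains to show that the exceptional sets are avoided. For this purpose we introduce

$$G_N=\sum_jW_{Nj}(M_N-Y_{Nj})+\tau_N\tau_{N+1}L_N. \tag{2.7}$$

All its terms are nonnegative. It plays the part of the product of size and momentum, which is nearly constant for a particle in a slowly expanding vessel.

The sum in (2.7) equals $\tau_NM_N-W_N'Y_N$. By (2.1) and the equality $Y_{N-1,i_N}=M_{N-1}$, its increment is $\tau_N(M_N-M_{N-1}-\eta_Nw_N'\omega_N)$. Comparison with (2.3) gives the identity

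$$G_N-G_{N-1}=\tau_Nh_N+\tau_N(\eta_N+\eta_{N+1})L_N. \tag{2.8}$$

Call a phase *short* if some sector is short in it. By (2.4) and (2.8), $G_N$ can rise only in short phases. The next lemma shows that these fall into few groups. A *stretch* means a set of consecutive phases.

**LEMMA 2:** *Consider a stretch of total weight $T$ in which all weights are at most $D$. Suppose that the reserves $z_{tj}=W_{tj}-a_j\tau_t$ are at least $-D$ during the stretch and immediately before it. Then its short phases can be covered by at most $C\log^n(2+T/D)$ disjoint stretches, each of weight at most $CD$. Here $C$ depends only on the needs.*

PROOF: Let $\mathscr J$ contain every sector which is a holder or is short during the stretch. We prove the bound with the number of elements of $\mathscr J$ as exponent, by induction. If $\mathscr J$ is empty, so is the stretch.

When weight $s$ has elapsed, the reserves of the sectors in $\mathscr J$ total at least $\sigma s-nD$. The phases with $s<2nD/\sigma$ form one stretch of the permitted weight. At a later phase, some $j\in\mathscr J$ has reserve at least $\sigma s/(2n)$. This sector cannot be short while the elapsed weight lies between $s$ and $(1+\sigma/(2n))s$. The remaining phases can thus be divided into $O(\log(2+T/D))$ pieces, in each of which some $j\in\mathscr J$ is never short.

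Within such a piece, $j$ cannot take over. It is the holder, if at all, only in an initial segment. During that segment each other reserve $z_{tk}$ falls at rate $a_k$ and stays at least $-D$. The short phases of the segment therefore lie in one stretch of weight $O(D)$. To the rest of the piece the induction hypothesis applies with $\mathscr J\setminus\{j\}$. Adding the counts proves the lemma.

**LEMMA 3:** *In cases (L) and (S), for every start, $G_N=O\big((\log N)^{(n+1)/\gamma}\big)$.*

PROOF: (1) By (2.2) and (2.6), $G_N\le C\tau_NH_N=O(\tau_N^{2-\gamma})$.

Put $\Gamma_k=1+\max_{t\le2^k}G_t$. Consider the phases $2^k\le t\le2^{k+1}$, and write $\tau=\tau_{2^k}$ and $\Gamma=\Gamma_{k+1}$. In these phases $\tau_t$ is comparable with $\tau$, and $L_t\le\Gamma/\tau^2$. The reserves are therefore at least $-D$, where

$$D=C\Gamma/\tau\quad\text{in case (L)},\qquad D=C\sqrt\Gamma\quad\text{in case (S)}.$$

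In both cases $D=O(\tau^{1-\gamma/2})$.

The weights are also at most $D$. In case (S) this follows from $\eta_t\le1$. In case (L) we have $\eta_t=\theta\tau_t/t\le C/\tau$, because $\theta\le1/2$. By Lemma 2, the short phases with $2^k<t\le2^{k+1}$ are covered by $O(k^n)$ disjoint stretches of weight $O(D)$.

(2) Over any consecutive phases within one of these stretches,

$$\sum h_t\le C\Gamma^{1-\gamma}/\tau.$$

In case (L) this is Lemma 1, with $\bar\eta=C/\tau$ and $T=O(\Gamma/\tau)$. In case (S) it follows from (2.5), since every price is $O(D/\tau)$.

As $\tau_t$ is increasing, summation by parts gives $\sum\tau_th_t\le C\Gamma^{1-\gamma}$ over the stretch. The second term of (2.8) contributes at most $C\Gamma D/\tau=O(\Gamma\tau^{-\gamma/2})$. The same bounds hold for every initial part of the stretch. Therefore

$$\Gamma_{k+1}\le\Gamma_k+Ck^n\big(\Gamma_{k+1}^{1-\gamma}+2^{-ck}\Gamma_{k+1}\big).$$

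(3) Choose $k_0$ so that $\sum_{k\ge k_0}Ck^n2^{-ck}\le1/2$. Summing from $k_0$ to $K-1$, and using the monotonicity of $\Gamma_k$, we obtain

$$\Gamma_K\le2\Gamma_{k_0}+CK^{n+1}\Gamma_K^{1-\gamma}.$$

Hence $\Gamma_K=O(K^{(n+1)/\gamma})$, which is the assertion.

The cumulative quotas are of order $\tau_N$. By Lemma 3, the differences between cumulative prices are at most of order $1/\tau_N$, apart from logarithms. These two facts give the main result.

**THEOREM 4:** *In the single-resource model of Section 2.1, let $n\ge2$ and assume (L) or (S). For Lebesgue-almost every start $(w_1,Y_1)$ and every continuous $f$,*

$$\lim_{N\to\infty}\frac1{\log N}\sum_{t\le N}\frac{f(w_t)}t=\frac{\displaystyle\int_{\mathscr W}\frac{f(w)\,dw}{w_1\cdots w_n}}{\displaystyle\int_{\mathscr W}\frac{dw}{w_1\cdots w_n}}.$$

*For these starts, the set of limit points of the central programs is the whole set $\mathscr W$ of optimal central programs.*

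PROOF: (1) Adding the same number to all components of $Y$ does not affect the plans. We may therefore regard $Y$ as a point of the $(n-1)$-dimensional space of price differences.

For fixed $Y$, the first equation of (2.1) translates $W$ from the hyperplane $|W|=\tau_{N-1}$ to the hyperplane $|W|=\tau_N$. For fixed new $W$, the second equation translates $Y$. Both maps are one-to-one, and by Fubini's theorem both preserve $(2n-2)$-dimensional measure. The same is then true of the map $(W_1,Y_1)\mapsto(W_N,Y_N)$.

(2) Fix $f$, $\varepsilon$ and $\beta$ as in Theorem 3. Let $\mathscr Z_N$ be the set of starts, with prices taken modulo a common constant, for which

$$w_N\in\mathscr E_N\qquad\text{and}\qquad\max_j(M_N-Y_{Nj})\le N^{\alpha/n}/\tau_N. \tag{2.9}$$

By (1), its measure is at most

$$C\,\tau_N^{\,n-1}N^{-\alpha}\big(N^{\alpha/n}/\tau_N\big)^{n-1}=CN^{-\alpha/n}.$$

These bounds are summable along the sequence (1.14). By the Borel–Cantelli lemma, almost every start belongs to only finitely many of the sets $\mathscr Z_{N_k}$.

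(3) For every start, $W_{Nj}\ge a_j\tau_N/2$ when $N$ is large. By (2.7) and Lemma 3, the second condition in (2.9) then holds for all large $N$. Thus, for almost every start, $w_{N_k}\notin\mathscr E_{N_k}$ for all large $k$.

Part (4) of the proof of Theorem 3 now applies. Let $f$ run through a countable dense family of Lipschitz functions, and let $\varepsilon$ and $\beta$ tend to zero along sequences. This proves the limit law.

Finally, all limit points lie in $\mathscr W$ by (1.4). Every point of $\mathscr W$ is a limit point because the density is positive there. This completes the proof.

The restriction on $\theta$ in case (L) cannot simply be omitted. Take

$$\theta=1,\qquad a=(1/4,\,1/5,\,1/5),\qquad\psi_j(w)=\min(w,a_j).$$

Consider the open set of starts whose shares lie in $(1/4,1/2)\times(1/5,2/5)^2$ and whose initial prices satisfy $0<y_2<y_1<y_3<1$.

Let $Z_j$ be one more than the number of awards received by sector $j$, so that $|Z|=N+2$. Sector 1 is short exactly when $|Z|\ge4Z_1$. Sector $j=2,3$ is short exactly when $|Z|\ge5Z_j-1$. After phase 2 we have $Z=(1,1,2)$. By induction, the turns for $k=0,1,\dots$ are

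$$4^k(1,1,2)\to4^k(2,1,2)\to4^k(2,4,2)\to4^k(4,4,2)\to4^{k+1}(1,1,2).$$

Indeed, the holders $1,2,1,3$ take over with the cumulative prices

$$y_1+2k+1<y_2+2k+2<y_1+2k+2<y_3+2k+2.$$

Sector 1 needs one short phase to take over, and the other sectors need two. Each ceases to be short on its first award. For all these starts, the limit set is therefore a closed polygon with four sides, and the limit law fails.

### 2.3. *On the economic meaning of the results*

(1) The results do not conflict with the convergence theorem of [10]. The yield converges, and in the general model so do the levels of the activities. What fails to settle is the ownership of the unused quantity. A large reserve in the terminal plan may reflect only the moment at which the iteration was stopped.

(2) A recurrent positive shadow price is not evidence of scarcity in the economy as a whole. By Theorem 1, every user of the surplus resource reports such a price in every sufficiently late interval $[N,KN]$. These shortages are produced by the procedure itself.

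(3) Where the limit law holds, it depends only on the needs. The value of the resource to a sector below saturation has no influence on its long-run share.

(4) Larger users hold more of the surplus on average. If $a_1>a_2$ and $p>q\ge0$, then $(a_1+p)(a_2+q)<(a_1+q)(a_2+p)$. The density (1.6) is therefore greater when the larger reserve belongs to the sector with the larger need.

## CONCLUSION

Three questions are left open.

(1) For three or more linear programming sectors, Theorem 4 covers $\theta\le1/2$, and its conclusion can fail at $\theta=1$. The intermediate values are not settled here. Nor is it decided whether the law holds at $\theta=1$ for almost every vector of needs.

(2) When a surplus resource with three or more users is employed jointly with scarce resources, only Theorems 1 and 3 have been proved for the iteration. The fluctuations of the scarce quotas then act on the price differences, and Lemma 3 is no longer available.

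(3) Each surplus resource has been considered separately. It remains to find the joint distribution of several such resources.
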